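# Depth and the Degree of Approximation by Compositions of Rational Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation of the Hölder class of order $\alpha$ by compositions of univariate real rational functions with $O(n)$ parameters is studied. In the sup-metric the degree of approximation is shown to be of exact order $n^{-\alpha}$, however many layers are used. This removes the logarithm from a two-layer lower bound of Williamson and Bartlett, and answers in the negative their question of whether that bound is achievable. The same order holds in $L_p$ if $\alpha\ge1$ or if there are only two layers. For $\alpha<1$ and $p<\infty$ depth does help: four layers give exactly $(n\log n)^{-\alpha}$, and growing depth gains a power of $n$.

## 1 INTRODUCTION

Williamson and Bartlett [18] used a composition of two rational functions of degree $n$ as a model of a network with two hidden layers. They proved that its worst-case uniform error on functions of smoothness $\alpha$ is at least $c(n\log n)^{-\alpha}$. A single rational function achieves $n^{-\alpha}$, and they left open whether a second layer can gain the logarithm.

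We show that it cannot, and that no number of layers gains more than a constant factor. We then determine exactly for which $\alpha$ and which $L_p$ metrics this remains true. The order is found at every fixed depth, except for three layers when $\alpha<1$ and $p<\infty$. Theorem 3.1 contains the improved lower bounds, and theorem 4.1 shows where they stop holding.

## 2 RATIONAL FUNCTIONS AND DEEP NETWORKS

Write $\alpha=s+\beta$ with $s\ge0$ an integer and $0<\beta\le1$. Let $\mathbb F_\alpha$ be the set of $f\in C^s[0,1]$ with $|f^{(k)}|\le1$ for $0\le k\le s$ and $|f^{(s)}(x)-f^{(s)}(y)|\le|x-y|^\beta$.

We regard a real rational function as a continuous self-map of the circle $\mathbb T:=\mathbb R\cup\{\infty\}$, so layers may have real poles. A composition $\psi=\phi_\ell\circ\dots\circ\phi_1$ of nonconstant real rational functions has *depth* $\ell$ and *size*

$$1+\sum_{i=1}^{\ell}(\deg\phi_i-1).$$

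A Möbius map can be passed from one layer to the next. A composition of size $n$ therefore depends on $2n+1$ parameters, as does a single rational function of degree $n$.

Let $\mathcal R_{n,L}$ consist of the constants and the compositions of size at most $n$ and depth at most $L$, where $L=\infty$ is allowed. This class is invariant under affine changes of argument and value. For $0<p\le\infty$ put

$$\sigma_{n,L}(\mathbb F_\alpha)_p:=\sup_{f\in\mathbb F_\alpha}\ \inf_{\psi\in\mathcal R_{n,L}}\|f-\psi\|_{L_p[0,1]}.$$

Constants $c,C>0$, and those implied by $O(\cdot)$, depend at most on $\alpha$ and $p$. Jackson's theorem gives $\sigma_{n,1}(\mathbb F_\alpha)_\infty\le Cn^{-\alpha}$. In this notation, the result to be improved is the following.

**Theorem 2.1 ([18, theorem 3.1])** *For all large $n$, $\ \sigma_{n,2}(\mathbb F_\alpha)_\infty\ge c\,(n\log n)^{-\alpha}$.*

Its proof rests on Vitushkin's theory [16]. That theory and its successors [9, 11, 17] use only the number of parameters and the degree of the parametrization. At depth $L$ they give $(nL\log n)^{-\alpha}$, and at unrestricted depth about $n^{-2\alpha}$. We know of no better earlier lower bound for these classes. The bound $n^{-\alpha}$ of [5] requires the parameters to depend continuously on $f$. Counting oscillations, as in [15], involves the product of the degrees rather than their sum.

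For ordinary networks the extra factors in the counting bounds are real. Yarotsky [19] gained a logarithm for ReLU networks by composing with a dictionary of local patterns (see also [4]). Bit extraction [1] doubles the exponent for very deep ReLU networks [20], and comes arbitrarily close to doing so with polynomial activations [21]. Composite rational functions and polynomials also approximate some particular functions very quickly [3, 8, 22]. Rational networks are compared with other networks in [3, 14].

Our test functions come from the following scaling. Let $W$ be smooth on $[0,N]$, $N\ge1$, with $|W^{(k)}|\le b$ for $1\le k\le s+1$. Suppose either that $|W|\le b$, or that $\alpha\ge1$ and $|W|\le bN$. Then

$$(2.1)\qquad x\mapsto(2b)^{-1}N^{-\alpha}W(Nx)\quad\text{belongs to }\mathbb F_\alpha .$$

## 3 LOWER BOUNDS FOR COMPOSITIONS

**Theorem 3.1** *Let $\alpha>0$, $0<p\le\infty$ and $1\le L\le\infty$. Suppose that*

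$$\text{(a) } p=\infty,\qquad\text{or}\qquad\text{(b) }\alpha\ge1,\qquad\text{or}\qquad\text{(c) } L\le2 .$$

*Then there are positive constants $c$ and $C$, depending only on $\alpha$ and $p$, such that for all $n\ge1$*

$$(3.1)\qquad c\,n^{-\alpha}\le\sigma_{n,L}(\mathbb F_\alpha)_p\le C\,n^{-\alpha}.$$

Two layers of degree $n$ have size $2n-1$, so the bound of theorem 2.1 is not achievable. By (c), two layers do not achieve it in any $L_p$ metric either. At unrestricted depth, (a) and (b) improve the exponent in the lower bound from $2\alpha$ to the optimal $\alpha$. Nothing is assumed about the size of the coefficients or their dependence on $f$.

The upper bound is Jackson's, and the three lower bounds are proved separately. The first two use a classical fact: a rational function of degree $d$ has at most $2d-2$ critical points on the Riemann sphere. The layers of a composition of size $n$ thus have at most $2n-2$ critical points in all. By the chain rule, the composition has at most $2n-2$ critical values.

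### 3.1 PROOF IN CASE (a)

The argument is topological. A function that zigzags on the way up but never on the way down needs a separate fold for each zigzag. The word "crooked" is borrowed from the theory of the pseudo-arc [2].

**Definition 3.2** *A crossing of a continuous function $\psi$ is an interval $[a,b]$ with $\{\psi(a),\psi(b)\}=\{0,3\}$ and $0<\psi<3$ on $(a,b)$. It is an upcrossing if $\psi(a)=0$, and a downcrossing otherwise. It is crooked if, in moving from the end with value $0$ to the end with value $3$, one meets the value $2$ and later the value $1$.*

**Lemma 3.3** *Let $\psi=\phi_\ell\circ\dots\circ\phi_1$, where $\phi_i\colon\mathbb T\to\mathbb T$ is continuous, and is locally injective at every point outside a finite set $X_i$. Let $I\subset\mathbb R$ be a compact interval, and suppose $\psi(x_*)\notin\psi(I)$ for some $x_*$. If $I$ contains $N$ crooked upcrossings of $\psi$ and no crooked downcrossing, then $\sum_i|X_i|\ge N$.*

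**Proof** Write $\psi=g_i\circ h_i$, where $h_i:=\phi_i\circ\dots\circ\phi_1$, $h_0$ is the identity, and $g_i$ is the composition of the remaining layers. The set $h_i(I)$ omits $h_i(x_*)$. So on $I$ we may regard $h_i$ as taking values in the line $\mathbb T\setminus\{h_i(x_*)\}$.

Call one of the $N$ upcrossings *intact at stage $i$* if $h_i$ is injective on it. All are intact at stage $0$. Being crooked, none is intact at stage $\ell$.

If $[a,b]$ is intact at stage $i$, then $J:=h_i((a,b))$ is an open interval. On it $0<g_i<3$, and at its ends $g_i$ equals $0$ and $3$. Hence $J$ is a component of $g_i^{-1}((0,3))$.

We claim that different intact upcrossings give different components. Suppose that $[a,b]$ and $[a',b']$, with $b<a'$, give the same $J$. Then $h_i(a')=h_i(a)$, since both are the end of $J$ at which $g_i=0$. Let $v$ be the first point of $[b,a']$ with $h_i(v)=h_i(a)$. Let $u$ be the last point of $[b,v]$ with $h_i(u)=h_i(b)$. Because $h_i$ takes values in a line, it maps $(u,v)$ into $J$. So $[u,v]$ is a downcrossing of $\psi$.

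Since $[a,b]$ is crooked and intact, $J$ contains a point where $g_i=2$ and, farther from $h_i(a)$, a point where $g_i=1$. As $x$ moves from $v$ to $u$, the intermediate value theorem makes $h_i(x)$ visit the first of these points and later the second. Thus $[u,v]$ is a crooked downcrossing, contrary to hypothesis. This proves the claim.

The intervals $J$ at stage $i-1$ are therefore disjoint, and at most $|X_i|$ of them meet $X_i$. If the one belonging to $[a,b]$ does not, then $h_i$ is a continuous, locally injective map of $(a,b)$ into a line. It is then strictly monotone on $[a,b]$, which remains intact. So at most $|X_i|$ upcrossings cease to be intact at stage $i$. ∎

Fix $0=t_0<t_1<t_2<t_3<1$. Choose a smooth $1$-periodic function $w$ with the values $-1,\frac52,\frac12,4,-1$ at $t_0,t_1,t_2,t_3,1$, monotone between consecutive points. Fix a smooth $\chi$ that vanishes on $(-\infty,0]$ and has $\chi(1)=1$. Put $N:=2n-1$ and

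$$W(t):=w(t)+7\chi(t-N),\qquad 0\le t\le N+1 .$$

Suppose that $\psi\in\mathcal R_{n,\infty}$ satisfies $|\psi-W|<\frac12$ on $[0,N+1]$. We check the hypotheses of the lemma with $I=[0,N]$. We may take $x_*=N+1$, because $W(N+1)=6$ and $W\le4$ on $I$.

Each period contains a crooked upcrossing. In the first period, for example, $\psi<3$ on $[t_0,t_2]$ and $\psi>0$ on $[t_1,t_3]$, while

$$\psi(t_0)<0,\qquad\psi(t_1)>2,\qquad\psi(t_2)<1,\qquad\psi(t_3)>3 .$$

The required interval runs from the last zero of $\psi$ in $[t_0,t_1]$ to the first point of $[t_2,t_3]$ at which $\psi=3$.

Now let $[a,b]\subset I$ be a downcrossing. On it $-\frac12<w<\frac72$, so up to an integer translation it lies in $(t_0,t_3)$ or in $(t_3,1)$. Also $w(a)>\frac52$ and $w(b)<\frac12$. This excludes $(t_0,t_3)$, where $w$ keeps increasing once it exceeds $\frac52$. So $w$ is nonincreasing on $[a,b]$. If $[a,b]$ were crooked, it would contain $x<x'$ with $\psi(x)=1$ and $\psi(x')=2$. Then $w(x)<\frac32<w(x')$, which is impossible.

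Lemma 3.3 now gives $2n-2\ge N$, a contradiction. So $W$ is at distance at least $\frac12$ from $\mathcal R_{n,\infty}$, and (2.1) gives (3.1). ∎

### 3.2 PROOF IN CASE (b)

Here we use the fact that the distribution of the values of $\psi$ can be concentrated only near a few points.

Fix a smooth $W$ with $W(t+1)=W(t)+1$ and $W=m$ on $[m-\frac12,m]$ for each integer $m$. Let $N:=6n$. Since $\alpha\ge1$, (2.1) applies, and it suffices to prove that

$$(3.2)\qquad\big|\{t\in[0,N]:|\psi(t)-W(t)|>\tfrac1{100}\}\big|\ge N/8\qquad\text{for all }\psi\in\mathcal R_{n,\infty}.$$

This is clear for constant $\psi$. Otherwise let $X$ consist of the critical values of $\psi$ together with $\psi(0)$, $\psi(N)$ and $\psi(\infty)$. Then $|X|\le2n+1\le N/2$. Call $m\in\{1,\dots,N\}$ *free* if the complex disc $D_m:=\{|y-m|<\frac12\}$ misses $X$. At least $N/2$ integers are free, so $W$ equals a free integer on a set of measure at least $N/4$.

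If $m$ is free, the branches of $\psi^{-1}$ are univalent functions $g\colon D_m\to\mathbb C$ with disjoint images, which together cover $\psi^{-1}(D_m)$. Consider a branch whose image meets $[0,N]$. It agrees with the branch $\overline{g(\bar y)}$ at one point, hence everywhere. So it is real on the real diameter of $D_m$. It omits $0$ and $N$, and therefore maps that diameter onto an interval $I_g\subset(0,N)$. The intervals $I_g$, for all such $g$ and all free $m$, are disjoint.

Koebe's growth theorem [6, chapter 2] gives, for $|y-m|=r/2<\frac12$,

$$\frac r{(1+r)^2}\le\frac{2\,|g(y)-g(m)|}{|g'(m)|}\le\frac r{(1-r)^2}.$$

Letting $r\to1$ shows that $|I_g|\ge|g'(m)|/4$. Taking $r=\frac1{50}$ shows that the part of $I_g$ on which $|\psi-m|\le\frac1{100}$ has length at most $|g'(m)|/32\le|I_g|/8$. Summing over $g$ and $m$, we find that $\psi$ is within $\frac1{100}$ of a free integer on a subset of $[0,N]$ of measure at most $N/8$. This proves (3.2). ∎

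### 3.3 PROOF IN CASE (c)

Algebraic counting allows the inner layer $n\log n$ bits of information. We show that on half of the interval only $O(n)$ bits matter. The constants in this subsection are absolute until (2.1) is applied at the end.

**Lemma 3.4** *Let $\rho$ be a nonconstant real rational function of degree at most $n$. There is a set $E\subset[0,1]$ of measure at least $\frac12$, containing no zero or pole of $\rho'$, such that for $x,x'\in E$ and $h:=|x-x'|$,*

$$(3.3)\qquad\tfrac12\le|\rho'(t)/\rho'(x)|\le2\qquad\text{whenever }|t-x|\le c/n,$$

$$(3.4)\qquad|\rho'(x')|\le e^{Cnh}|\rho'(x)|,\qquad|\rho(x')-\rho(x)|\le Ch\,e^{Cnh}|\rho'(x)| .$$

**Proof** Write $\rho'(z)=\kappa\prod_k(z-z_k)^{\epsilon_k}$ in lowest terms, with $\epsilon_k=\pm1$ and at most $2n$ factors of each sign. Let $\tilde z_k$ be whichever of $z_k,\bar z_k$ lies in the closed lower half-plane, and put

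$$U_\pm(z):=\sum_{\epsilon_k=\pm1}\frac{i}{z-\tilde z_k}.$$

These functions have nonnegative real part in the upper half-plane.

We first apply the classical weak-type argument (compare [10] and [7, chapter III]). For $\lambda>0$, the function $v:=\operatorname{Re}\,[U_\pm/(U_\pm+\lambda)]$ is harmonic with values in $[0,1]$, and $v\ge\frac12$ wherever $|U_\pm|\ge\lambda$. It is the Poisson integral of a nonnegative function whose integral is $\lim_{y\to\infty}\pi y\,v(iy)\le2\pi n/\lambda$. By the Hardy–Littlewood maximal theorem, $\sup_{r>0}v(x+ir)\ge\frac12$ only on a set of measure at most $Cn/\lambda$. Taking $\lambda$ to be a large multiple of $n$, we obtain a set $E\subset[0,1]$ of measure at least $\frac12$ with

$$|U_\pm(x+ir)|\le Cn\qquad(x\in E,\ r>0).$$

Fix $x\in E$ and $r>0$. Call $z_k$ *near* if $|z_k-x|\le r$, and *far* otherwise. Each near point contributes at least $1/(4r)$ to $\operatorname{Re}\,(U_++U_-)(x+ir)$, so there are at most $Cnr$ near points. In particular $x$ is not one of the $z_k$. This count holds for every radius, and integrating it gives

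$$(3.5)\qquad\sum_{\rm near}\log\frac r{|z_k-x|}\le Cnr,\qquad\sum_{\rm far}\frac1{|z_k-x|^2}\le\frac{Cn}r .$$

The sum $\sum_{\rm far}\epsilon_k/(x-z_k)$ is real, so it equals $\operatorname{Re}\sum_{\rm far}\epsilon_k/(x-\tilde z_k)$. Compare it with $\sum_k\epsilon_k/(x+ir-\tilde z_k)$, which is $O(n)$. Each near term of the latter has modulus at most $1/r$, and corresponding far terms differ by at most $r/|z_k-x|^2$. Hence $\sum_{\rm far}\epsilon_k/(x-z_k)=O(n)$. Expanding the logarithms of the far factors to first order and using (3.5), we get

$$(3.6)\qquad\log\left|\frac{\rho'(z)}{\rho'(x)}\right|=\sum_{\rm near}\epsilon_k\log\frac{|z-z_k|}r+O(nr)\qquad(|z-x|\le r/2).$$

If $nr$ is a small enough constant there are no near points, and (3.3) follows.

For (3.4) assume $h>0$ and take $r:=8h$. The near points lie within $2r$ of $x'$. Applying (3.5) at $x'$ with radius $2r$ gives

$$(3.7)\qquad\sum_{\rm near}\log\frac{2r}{|z_k-x'|}\le Cnr .$$

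With (3.6) at $z=x'$, this proves the first inequality of (3.4).

By averaging over the radius, there is a $\varrho\in[r/4,r/2]$ with

$$\sum_{\rm near}\log\frac r{\big|\varrho-|z_k-x|\big|}\le Cnr .$$

On the circle $|z-x|=\varrho$, (3.6) gives $|\rho'|\le e^{Cnr}|\rho'(x)|$. Hence $|\rho-y_0|\le2re^{Cnr}|\rho'(x)|$ on that circle, where $y_0:=\rho(x+\varrho)$.

Let $\Pi(z)$ be the product of $(z-z_k)/(2r)$ over the near points with $\epsilon_k=-1$. In the disc $|z-x|\le\varrho$, the function $(\rho-y_0)\Pi$ is holomorphic and $|\Pi|\le1$. By (3.5) and (3.7), $|\Pi|\ge e^{-Cnr}$ at both $x$ and $x'$. The maximum principle now bounds $|\rho(x)-y_0|$ and $|\rho(x')-y_0|$ by $2re^{Cnr}|\rho'(x)|$, with a larger $C$. This proves the second inequality. ∎

Let $Q$ be a large integer, fixed below. Let $N$ be the least integer with $N\ge24Qn$ and $N\ge n/c$, where $c$ is as in (3.3). Fix a smooth $\omega$, supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$. For $q\in\{1,\dots,Q\}^N$ put

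$$(3.8)\qquad W_q(x):=\sum_{m=1}^Nq_m\,\omega(Nx-m+1).$$

Thus $W_q=q_m$ on the middle half of $I_m:=[\frac{m-1}N,\frac mN]$.

Suppose that for every $q$ there is a $\psi=\phi\circ\rho\in\mathcal R_{n,2}$ for which $Z:=\{|\psi-W_q|\ge\frac12\}$ has measure at most $\frac1{256}$. Both layers have degree at most $n$, and we may take $\rho$ nonconstant. We derive a contradiction in three steps.

*Encoding the inner layer.* Call $m$ *regular* if $I_m$ contains a point $x_m$ of $E$. At least $N/2$ indices are regular. For these put $\lambda_m:=|\rho'(x_m)|/N$. By moving an affine map into $\phi$, we may assume that $\rho(x_m)=0$ and $\lambda_m=1$ at the first regular index.

By (3.3), the image under $\rho$ of the middle half of $I_m$ is an interval of length between $\lambda_m/4$ and $\lambda_m$, lying within $2\lambda_m$ of $\rho(x_m)$. It contains a dyadic interval $J_m$ with $\lambda_m/16\le|J_m|\le\lambda_m$.

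There are $O(1)$ possibilities for the first $J_m$. Let $m$ and $m+\Delta$ be consecutive regular indices. By (3.4) and $n\le N$, the ratio $|J_{m+\Delta}|/|J_m|$ lies between $e^{-C\Delta}$ and $e^{C\Delta}$, and the two intervals are at most $e^{C\Delta}|J_m|$ apart. Given $J_m$, there are thus only $e^{O(\Delta)}$ possibilities for $J_{m+\Delta}$. Including the choice of the regular indices, at most $e^{C_0N}$ lists $(J_m)$ can occur, where $C_0$ does not depend on $Q$.

*Sampling.* For $\theta\in[0,1]$ let $y_m(\theta)$ be the point of $J_m$ at relative position $\theta$. By (3.3), $\rho(Z\cap I_m)$ covers a proportion at most $32N|Z\cap I_m|$ of $J_m$. The mean over $\theta$ of the number of regular $m$ with $|\phi(y_m(\theta))-q_m|\ge\frac12$ is therefore at most $N/8$. So, for a set of $\theta$ of measure at least $\frac12$,

$$(3.9)\qquad|\phi(y_m(\theta))-q_m|<\tfrac12\quad\text{for at least }N/4\text{ regular indices }m .$$

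By Fubini's theorem, some single $\theta$ satisfies (3.9) for at least half of all $q$. Fix this $\theta$.

*Counting.* Fix a list $(J_m)$, and with it the points $y_m(\theta)$. Round the values of $\phi$ to the nearest element of $\{1,\dots,Q\}$, with any fixed rule for ties and for $\infty$. A nonconstant $\phi$ takes the values $\frac32,\dots,Q-\frac12,\infty$ at no more than $Qn$ points in all. The rounded values, read in increasing order of the $y_m(\theta)$, therefore form at most $2Qn+1\le N/8$ constant runs. So at most $2^NQ^{N/8}$ rounded vectors occur. Each agrees in $N/4$ or more places with at most $2^NQ^{3N/4}$ vectors $q$. Consequently

$$\tfrac12Q^N\le e^{C_0N}\,4^N\,Q^{7N/8},$$

which is false when $Q$ is a large enough absolute constant.

Some $W_q$ thus differs from every $\psi\in\mathcal R_{n,2}$ by at least $\frac12$ on a set of measure greater than $\frac1{256}$. Since $N=O(n)$, (2.1) gives (3.1). ∎

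## 4 DEGREE OF APPROXIMATION FOR ROUGH FUNCTIONS

There remains the case $\alpha<1$, $p<\infty$ with more than two layers. It includes least squares approximation of Hölder functions, and here the conclusion of theorem 3.1 fails.

**Theorem 4.1** *Let $0<\alpha<1$, $0<p<\infty$ and $\gamma:=(1-\alpha)/(1+\alpha)$. For all $n\ge2$,*

$$(4.1)\qquad\sigma_{n,L}(\mathbb F_\alpha)_p\ge c\,(nL\log n)^{-\alpha}\qquad(1\le L<\infty),$$

$$(4.2)\qquad\sigma_{n,4}(\mathbb F_\alpha)_p\le C\,(n\log n)^{-\alpha},$$

$$(4.3)\qquad\sigma_{n,L}(\mathbb F_\alpha)_p\le C\,(nL/\log^4n)^{-\alpha}\qquad(1\le L\le n^\gamma).$$

The order is thus exactly $(n\log n)^{-\alpha}$ for each fixed $L\ge4$. For $L\le n^\gamma$ it is $(nL)^{-\alpha}$ up to logarithms, and at the end of this range the exponent is $2\alpha/(1+\alpha)>\alpha$. Together with theorem 3.1 this shows that

$$\sigma_{n,\infty}(\mathbb F_\alpha)_p\asymp n^{-\alpha}\quad\text{if and only if}\quad p=\infty\ \text{ or }\ \alpha\ge1 .$$

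The new assertions are (4.2) and (4.3). Inequality (4.1) is the usual counting bound [11, 17], and its proof is included for completeness.

### 4.1 PROOF OF (4.1)

We use Warren's theorem in the form given in [9]: for $N\ge k$, a list of $N$ real polynomials of degree at most $D$ in $k$ variables takes at most $(8eDN/k)^k$ sign vectors in $\{-1,0,1\}^N$.

Absorb layers of degree one into their neighbours. There are then at most $2^n$ sequences of degrees, each with at most $6n$ coefficients. Composing in homogeneous coordinates gives $\psi(x)=P_1/P_2$. For fixed $x$, the product $P_1P_2$ is a polynomial of degree at most $D:=2(n+1)^L$ in the coefficients.

Take the functions (3.8) with $q\in\{-1,1\}^N$. Suppose each has an approximant with error less than $1$ outside a set of measure at most $\frac1{32}$. Sample at the points $(m-\frac34+\frac\theta2)/N$, where $\theta\in[0,1]$. On average at most $N/16$ of them lie in the exceptional set. As in section 3.3, there is a single $\theta$ such that, for half of all $q$, the sign vector of $P_1P_2$ differs from $q$ in at most $N/8$ places. Since $\sum_{i\le N/8}\binom Ni\le2^{0.55N}$, we get

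$$2^{N-1}\le2^n\left(\frac{8eDN}{6n}\right)^{6n}2^{0.55N}.$$

This fails for $N=\lceil CnL\log n\rceil$ with $C$ large, and (2.1) gives (4.1). ∎

### 4.2 PROOF OF (4.2)

In both upper bounds we may assume that $p\ge1$ and that $n$ is large. Both use the following variant of Newman's construction [12].

**Lemma 4.2** *Let $R\ge2$. Let $\Phi$ be a piecewise affine function on $[-R,R]$, not necessarily continuous, with $J\le R$ breakpoints and with slopes and intercepts bounded by $R$. There is a rational function $r$ of degree $O(1+J\log^2R)$ such that $|r-\Phi|+|r'-\Phi'|\le1/R$ at all points of $[-R,R]$ at distance at least $1/R$ from the breakpoints.*

*If $\Phi$ is a step function whose breakpoints are more than $2/R$ apart, then at the remaining points $r$ is within $1/R$ of a number between the two adjacent values of $\Phi$.*

**Proof** Put

$$e(t):=\prod_{i=0}^m\frac{t-2^{-i}}{t+2^{-i}},\qquad H(t):=\frac1{1+e(t)^{2m}} .$$

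Then $0\le H\le1$, $H(-t)=1-H(t)$ and $\deg H\le2m(m+1)$. On $[2^{-m},1]$ every factor of $e$ has modulus at most $1$, and one has modulus at most $\frac13$. So $|e|\le\frac13$ and $|e'|\le2^{m+2}$ there, whence $|1-H|+|H'|\le C4^{-m}$.

Away from the breakpoints $\xi_i$, write $\Phi(z)=\ell_0(z)+\sum_i\ell_i(z)\mathbf 1[z>\xi_i]$ with each $\ell_i$ affine. Replace each indicator by $H((z-\xi_i)/(2R))$, and take $2^m$ to be a large multiple of $R^3$. For the last assertion, note that only one term is inaccurate, and in that term $0\le H\le1$. ∎

We use Yarotsky's idea of a dictionary of local patterns [19]. The difficulty is to select a dictionary entry at the cost of only $O(1)$ in degree per interval, where lemma 4.2 would cost $\log^2n$. This is made possible by two initial layers that spread the intervals over widely separated scales.

Let $f\in\mathbb F_\alpha$, and put

$$M:=\lfloor n/5\rfloor,\quad k:=\lfloor\tfrac{1-\alpha}5\log M\rfloor,\quad T:=\lceil(\log M)^{p+1}\rceil,\quad B:=2^T,\quad\varepsilon:=(Mk)^{-\alpha}.$$

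The first two layers, of degrees $M$ and $T$, compute

$$y:=\big((1+x)^M\big)^T=B^u,\qquad u:=M\log_2(1+x)\in[0,M].$$

Write $F(u):=f(x)$. Since $dx/du\le2/M$, the function $F$ varies by at most $\varepsilon$ on any interval of length $1/(2k)$.

*The dictionary.* On the $j$th cell $[j-1,j]$, let $t\in[0,1]$ be the distance from $u$ to the even endpoint, and let $d:=\min(t,1-t)$. The *word* of the cell is $(w_0,\dots,w_{2k-1})$, where $w_i$ is the value of $\lfloor F/\varepsilon\rfloor$ at $t=i/(2k)$. Consecutive letters differ by at most $1$. So the number $A$ of distinct words satisfies

$$A\le(2/\varepsilon+2)\,9^k\le M^{(1+\alpha)/2}.$$

List these words as $w^1,\dots,w^A$, in nondecreasing order of first letter. Give $w^a$ the *address* $4a$ and the *zone* $[4a-2,4a+2)$. Let $z_j$ be the address of the word of cell $j$.

The function $\xi(t):=B^{-t}-B^{t-1}$ is decreasing, maps $[0,1]$ into $(-1,1)$, and satisfies $|\xi'(t)|\ge B^{-d}\log B$. Define a step function by

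$$\Phi(4a+\xi(t)):=\varepsilon\,w^a_{\lfloor2kt\rfloor}\qquad(0\le t<1).$$

Extend it without further jumps to the ends of each zone, and beyond the first and last zones. It has at most $2kA$ breakpoints, and they are more than $2/B$ apart. The fourth layer $\phi$ is the function given by lemma 4.2 with $R=B$. Its degree is $O(kAT^2)$, which is at most $M$.

*The selector.* The third layer is

$$\rho(y):=z_1+\sum_{i=1}^{M-1}(z_{i+1}-z_i)\frac{y^2}{y^2+B^{2i}}+\sum_{i=0}^M(-1)^i\frac{B^iy}{y^2+B^{2i}} .$$

It has degree at most $2M+2$, so the whole composition has size at most $5M\le n$. At $y=B^u$ the two fractions equal $1/(1+B^{2(i-u)})$ and $1/(B^{u-i}+B^{i-u})$. Summing geometric series gives, on cell $j$,

$$(4.4)\qquad\rho(B^u)=z_j+\xi(t)+O(AB^{-2d}).$$

*The error.* Put $d_0:=(2\log_2M)/T$. If $d\ge d_0$, the remainder in (4.4) is $O(B^{-d}/M)$. On the other hand, $\xi$ changes by at least $B^{-d}/3$ when $t$ moves by $1/T$ in either direction. Hence $\rho(B^u)=z_j+\xi(t')$ for some $t'$ with $|t'-t|\le1/T\le1/(2k)$. Lemma 4.2 then gives $|\phi(\rho(B^u))-F(u)|\le C\varepsilon$.

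If $d<d_0$, let $i$ be the integer nearest to $u$, and set $z_0:=z_1$ and $z_{M+1}:=z_M$. Then $\rho(B^u)$ is within $\frac12+O(AB^{-1/2})<1$ of a number between $z_i$ and $z_{i+1}$. The first letters of the words at these two addresses are $F(u)/\varepsilon+O(k)$. By the ordering of the dictionary, so are all letters of all words whose addresses lie between them. The error is therefore $O(k\varepsilon)$.

The second case occurs on a set of $x$ of measure at most $4d_0$. The $L_p$ error is thus $O(\varepsilon+k\varepsilon d_0^{1/p})=O(\varepsilon)$, which proves (4.2). ∎

### 4.3 PROOF OF (4.3)

The idea is bit extraction [1, 20], but a single real number must now carry both the table and the position to be read. The table is a point $z_j$ whose orbit under an expanding map lists the values of $f$. The position $t$ is a perturbation of size about $B^{-t}$, which makes the orbit leave its course after about $t$ steps.

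If $L\le\log^4n$, Jackson's theorem suffices. Otherwise let $M:=\lfloor c_0n/\log^2n\rfloor$ with $c_0$ small, and let $K$ be the largest power of two not exceeding $L/\log^2n$. Then $K\le M^\gamma$ for large $n$. Put

$$\varepsilon:=(2/(MK))^\alpha,\qquad A:=\lceil1/\varepsilon\rceil,$$

so that $\varepsilon\ge1/M$ and $KA\le2M$. Choose $B\in[M^{2p+1},M^{4p+2}]$ such that $\log_2B$ is a power of two, and put $R:=B^2$. Then $K\log_2B=2^h$ for an integer $h=O(\log M)$.

Let $f\in\mathbb F_\alpha$. For $x\in[\frac jM,\frac{j+1}M)$, where $0\le j<M$, define

$$v:=1-\tfrac12(Mx-j)\in(\tfrac12,1],\qquad t:=-K\log_2v\in[0,K),\qquad F_j(t):=f(x),$$

and define $F_j(K)$ by continuity. Since $dx/dt\le2/(MK)$, the function $F_j$ varies by at most $\varepsilon$ on any interval of length one.

*The decoder.* For integers $|a|\le A$ and $d\in\{-1,0,1\}$, define the *window* $V(a,d):=\{y:|y-10a-d/2|\le1/B\}$. On $[10a-5,10a+5)$ let

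$$\Gamma(y):=\begin{cases}10(a+d)+B(y-10a-d/2),&y\in V(a,d),\\ 10a+3,&y\text{ in no window},\end{cases}$$

and let $\Gamma=0$ elsewhere. Let $G$ be the approximant to $\Gamma$ given by lemma 4.2. It has degree $O(A\log^2M)$. We write $G^i$ for its $i$th iterate.

Fix $j$. Put $a_i:=\lfloor F_j(i)/\varepsilon\rfloor$ for $0\le i\le K$, and $a_{K+1}:=a_K$. Let $V_i:=V(a_i,a_{i+1}-a_i)$. Let $V_i'$ and $V_i''$ be the closed intervals concentric with $V_i$, of radii $1/B-1/R$ and $3/(4B)$. We have $G(V_i'')\supset V_{i+1}$ for $i<K$. Choosing preimages backwards, we obtain a point $z_j$ with $G^i(z_j)\in V_i''$ for $0\le i\le K$.

For $0\le\delta\le1$ put $y_i:=G^i(z_j+\delta)$ and $\eta_i:=y_i-G^i(z_j)$. Let $\tau$ be the first $i\le K$ with $y_i\notin V_i'$, or $K+1$ if there is none. On each $V_i'$ we have $|G'-B|\le1/R$. By induction on $i\le K$, the set of $\delta$ with $\tau\ge i$ is an interval containing $0$, on which

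$$(4.5)\qquad\tfrac12B^i\le d\eta_i/d\delta\le2B^i,\qquad\tfrac12B^i\delta\le\eta_i\le2B^i\delta .$$

Suppose now that

$$(4.6)\qquad B^{-t}/5\le\delta\le B^{-t}.$$

If $i<\tau$, then $\eta_i\le2/B$, and (4.5) gives $i<t$. Hence $\tau\le K$ and $\tau<t+1$. Also $\eta_\tau\ge1/(5B)$, which gives $t<\tau+2$. It follows that $\varepsilon a_\tau=F_j(t)+O(\varepsilon)$. Moreover $|y_\tau-10a_\tau|\le2$, because either $\tau=0$ and $\delta\le1$, or $y_\tau\in G(V'_{\tau-1})$.

Call $\delta$ *bad* if $\tau\le K$ and $y_\tau$ is within $1/R$ of one of the three windows $V(a_\tau,d)$. If $\delta$ satisfies (4.6) and is not bad, then $y_{\tau+1}$ and all later iterates are within $1/R$ of $10a_\tau+3$. In that case

$$(4.7)\qquad\varepsilon\,(y_{K+1}-3)/10=f(x)+O(\varepsilon).$$

If $\delta$ is bad and $\tau=i$, then $\eta_i$ lies in one of at most three fixed intervals. One has length $2/R$, and on it $\eta_i\ge1/(5B)$. The others have length at most $3/B$, and on them $\eta_i\ge\frac14$. Their total measure with respect to $d\eta/\eta$ is $O(1/B)$. By (4.5), $d\delta/\delta\le4\,d\eta_i/\eta_i$. Summing over $i$ gives

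$$(4.8)\qquad\int_{\rm bad}\frac{d\delta}\delta=O(K/B).$$

*The encoder.* It remains to map $x$ to $z_j+\delta$ with $\delta$ as in (4.6). The first layer is the approximant of lemma 4.2 to the piecewise affine map $x\mapsto10j+v$. Outside a set of measure $O(M/R)$, its value is $10j+v(1+O(1/R))$.

The next layers use Shepard's formula [13]. For polynomials $q_0,\dots,q_{M-1}$ of degree at most $2$ with coefficients bounded by $R$, put

$$S[q_j](y):=\frac{\sum_jq_j(y)(y-10j)^{-2m}}{\sum_j(y-10j)^{-2m}} .$$

This has degree at most $2mM+2$. At $y=10j+u$ with $0<|u|\le2$, each term other than the $j$th has weight at most $(|u|/8)^{2m}\le16^{-m}u^2$. So for a suitable $m=O(\log M)$, the value of $S[q_j]$ there is within $u^2/R$ of $q_j(y)$.

In particular $S[10j+(y-10j)^2]$ maps $10j+u$ to $10j+u^2(1+O(1/R))$. After $h$ such layers the value is $10j+u$ with

$$u=v^{2^h}\big(1+O(2^h/R)\big)=B^{-t}(1+o(1)),$$

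uniformly in $x$. Then apply $S[z_j+\lambda(y-10j)]=S[z_j]+\lambda S[y-10j]$, where $\lambda\in[\frac14,\frac12]$. The result is $z_j+\delta$, where $\delta=(\lambda+o(1))B^{-t}$ is an affine function of $\lambda$ with slope $(1+o(1))B^{-t}$. Thus (4.6) holds, and $d\lambda\le2\,d\delta/\delta$.

By (4.8), for each such $x$ the values of $\lambda$ that make $\delta$ bad have measure $O(K/B)$. By Fubini's theorem we can fix $\lambda$ so that, after $K+1$ applications of $G$, (4.7) holds outside a set of $x$ of measure $O(M/B)$.

*The error.* The last layer is $y\mapsto Y/(1+\varepsilon Y^2)$ with $Y:=\varepsilon(y-3)/10$. Where (4.7) holds, its output is $f(x)+O(\varepsilon)$. Everywhere its modulus is at most $\varepsilon^{-1/2}\le M$. The $L_p$ error is therefore

$$O\big(\varepsilon+M(M/B)^{1/p}\big)=O(\varepsilon).$$

The depth is $K+h+4\le L$. The size is $O((M+KA)\log^2M)=O(M\log^2M)$, which is at most $n$ if $c_0$ is small. Since $MK\ge cnL/\log^4n$, this proves (4.3). ∎

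### 4.4 OPEN PROBLEMS

Two questions remain, both for $\alpha<1$ and $p<\infty$. For three layers we know only that the order lies between $(n\log n)^{-\alpha}$ and $n^{-\alpha}$.

For unrestricted depth, the best exponent is at least $2\alpha/(1+\alpha)$. It is at most $2\alpha$ by (4.1), since depth beyond $n$ adds nothing. It is also at most $1$ by theorem 3.1(b), since $\mathbb F_1\subset\mathbb F_\alpha$. We have not determined its value.

## 5 CONCLUSIONS AND FURTHER WORK

In the sup-metric, a composition of any number of rational functions approximates a Hölder class to the same order as one rational function with equally many parameters. This makes precise, for the model of Williamson and Bartlett, their suggestion that extra layers bring little benefit. The logarithm in their bound can be gained only for $\alpha<1$, in an integral metric, and with more than two layers. Four layers then suffice.

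The proofs of theorem 3.1 rely on each layer passing a single real number to the next. A natural next case is that of layers with complex coefficients, to which the ordering argument of lemma 3.3 does not apply.
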